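# Singular vectors of sums of rectangular random matrices: a Gaussian law in the bulk for rotationally invariant noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A high-rank signal in additive, rotationally invariant noise is a basic model of high-dimensional data. Landau, Mel and Ganguli derived a subordination relation for its mean block resolvent, and from it the limiting mean square overlaps between signal and data singular vectors. We show that, in the bulk of the spectrum, the same subordination functions give the *probability law of each individual pair of singular vectors* at finite size $N$. We assume that the two dimensions are comparable, that signal and noise have bounded norm, and that the noise singular values have variance bounded below. The bulk consists of the points, away from zero, where the subordination functions are bounded and uniformly non-real. There, any $d$ prescribed coordinates of the $k$th pair are jointly Gaussian given the $k$th singular value, with averaged total variation error $O\big(\sqrt{(d+\log N)\log^3N/N}\big)$. The covariance is proportional to the imaginary part of the subordinated resolvent, and the range $d=o(N/\log^3N)$ is optimal up to the logarithms. The noise may have deterministic singular values, so it need have neither independent entries nor a density.

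## I. Introduction

Large data matrices are commonly examined through their singular value decomposition. When the underlying signal has high rank, noise spreads each signal direction over many data singular vectors, and both interpretation and denoising depend on how it does so.

For rotationally invariant noise, the singular values are described by rectangular free convolution [3,4]. Landau, Mel and Ganguli [1], and independently Pourkamali and Macris [2], derived a subordination relation for the expected block resolvent. It yields the mean square overlap of a signal singular vector with the data singular vectors in a spectral window. The matrix size goes to infinity first, and the window shrinks afterwards.

Finer results are of two kinds. For Haar-rotated sums, Kargin [5] and Bao, Erdős and Schnelli [6] proved subordination on short spectral scales in the Hermitian and square cases. These results control resolvents and give delocalization, but not the distribution of a vector. Distributions are known when the noise has independent entries or a Gaussian component [9–13].

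In this work we obtain the distribution for the rotationally invariant rectangular model, in the bulk and under the assumptions of Section III. We treat one singular vector pair at a time, in total variation, with a number of coordinates almost proportional to the size.

Section II explains what the mean resolvent leaves open, and Section III fixes notation. Section IV states the main theorem and applies it to overlaps and to the extensive spike model. Section V treats the shrinkage coefficients, and Section VI discusses related work and limitations. The full proofs are in the appendices.

## II. A Motivation: What the Mean Resolvent Leaves Open

The simulations in Figure 3 of [1] show individual squared overlaps scattered widely about the predicted curve. The mean resolvent does not determine this scatter. Nor does it show that the curve is the mean for a *specified* singular vector, or that overlaps with different signal modes are independent.

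We will see that, in the bulk, a squared overlap is asymptotically its predicted mean times a $\chi^2_1$ variable, independently over as many as $o(N/\log^3N)$ modes. Some limit on this number is necessary. A complete left singular vector has length exactly one, so its law is singular with respect to every nondegenerate Gaussian.

## III. Mathematical Preliminaries

Let $X,Y$ be deterministic real $N_1\times N_2$ matrices, $N=N_1+N_2$ and $n=\min(N_1,N_2)$. The data matrix is
$$R=Y+O_1XO_2^T,$$
with $O_1,O_2$ independent Haar orthogonal matrices. Noise with random singular values is treated by conditioning on them.

Boldface denotes Hermitianization, as in $\mathbf Y=\begin{pmatrix}0&Y\\Y^T&0\end{pmatrix}$. Thus $\mathbf R=\mathbf Y+O\mathbf XO^T$ with $O=O_1\oplus O_2$. A pair of scalars $\zeta=(\zeta_1,\zeta_2)$ acts as $\zeta_a$ on block $a$, and $\tau_a$ is the normalized trace of block $aa$. The block resolvent and block Stieltjes transform are
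$$\mathbf G^Y(\zeta)=(\zeta-\mathbf Y)^{-1},\qquad g_a^Y(\zeta)=\tau_a\,\mathbf G^Y(\zeta).$$
We write $\|\cdot\|$ for the operator norm and $|\cdot|$ for the Euclidean or Frobenius norm.

Fix $\kappa>0$. Constants $c,C>0$ depend only on $\kappa$, and on $p$ in statements that hold with probability $1-N^{-p}$.

**Assumption A.** $N_1,N_2\ge\kappa N$ and $\|X\|,\|Y\|\le1/\kappa$. The $n$ squared singular values of $X$ have empirical variance at least $\kappa$.

A **bulk point** is a triple $(s,\zeta,\zeta')\in[\kappa,1/\kappa]\times\mathbb C^2\times\mathbb C^2$ such that, for $a=1,2$,
$$g_a^Y(\zeta)=g_a^X(\zeta')=\frac1{\zeta_a+\zeta_a'-s}=:g_a,\tag{1}$$
with $|\zeta_a|,|\zeta'_a|\le1/\kappa$ and $\operatorname{Im}\zeta_a,\operatorname{Im}\zeta'_a\le-\kappa$.

These are the subordination equations at $z=s-i0$. In terms of the block $\mathcal R$-transform of [1] they say $\zeta=s-\mathcal R^X(g)$, and $\zeta'$ records the branch. To a bulk point we attach the real symmetric matrix
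$$\Gamma=\frac{N\operatorname{Im}\mathbf G^Y(\zeta)}{\operatorname{Tr}\operatorname{Im}\mathbf G^Y(\zeta)}.\tag{2}$$
Throughout, $I$ is a Borel set of values of $s$ equipped with a Borel choice of bulk points. This defines $\Gamma(s)$ for $s\in I$.

## IV. The Singular Vectors of Sums of Rectangular Matrices

### A. A Subordination Relation for a Single Pair of Singular Vectors

The main result of [1] is the asymptotic relation $\mathbb E\,\mathbf G^R(z)=\mathbf G^Y(\zeta(z))$. Our theorem describes the random residue of $\mathbf G^R$ at a single pole.

Let $\hat s_1\ge\dots\ge\hat s_n$ be the singular values of $R$, with unit singular vectors satisfying $R\hat u_{2k}=\hat s_k\hat u_{1k}$. Put
$$\psi_k=\pm\sqrt{N/2}\,(\hat u_{1k},\hat u_{2k})\in\mathbb R^N,$$
with an independent uniform sign. Let $Z$ be an independent standard Gaussian vector in $\mathbb R^N$.

**Theorem 1.** *Suppose Assumption A holds.*

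*(a) Let $1\le k\le n$, and let $P$ be a deterministic orthogonal projection of rank $d$. For every Borel function $f$ with values in $[0,1]$,*
$$\Big|\mathbb E\,1_{\{\hat s_k\in I\}}\Big[f(\hat s_k,P\psi_k)-f\big(\hat s_k,P\,\Gamma(\hat s_k)^{1/2}Z\big)\Big]\Big|\le C\sqrt{\frac{(d+\log N)\log^3N}{N}}.$$

*(b) Let $f:\mathbb R^N\to\mathbb R$ be deterministic and $1$-Lipschitz, and let $p>0$. With probability at least $1-N^{-p}$, every $k$ with $\hat s_k\in I$ satisfies*
$$\big|f(\psi_k)-\mathbb E_Zf\big(\Gamma(\hat s_k)^{1/2}Z\big)\big|\le C\sqrt{\log N}.$$

The proof has three steps.

1. The singular vector equations say that $O_a$ carries a two-column matrix built from the noise to one built from the signal. Their Gram matrices must therefore agree. Appendix A shows that (1) produces two Gaussian vectors whose expected Gram matrices agree.
2. Appendix B shows that this Gaussian pair maximizes an entropy, with a quantitative deficit away from the maximum. This gives (b), together with bounds on overlaps between nearby singular vectors.
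3. Appendix C constructs a flow that moves $\psi_k$ while keeping $\hat s_k$ and the noise spectrum fixed. Integration by parts along it gives Stein's identity with a small error, and hence (a).

### B. Deformation of Singular Vectors Due to Additive Noise

Taking second moments gives the subordination relation pole by pole.

**Corollary 2.** *Under Assumption A, for every $k\le n$ and every Borel $f:\mathbb R\to[-1,1]$ vanishing outside $I$,*
$$\big\|\mathbb E\,f(\hat s_k)\big[\psi_k\psi_k^T-\Gamma(\hat s_k)\big]\big\|\le C\,\frac{\log^3N}{\sqrt N}.$$

*Proof.* For a unit vector $u$, apply (a) with $d=1$ to $f(s)\min\{(u^T\psi)^2,C\log N\}$, rescaled to $[0,1]$. By (b), the bound $|\psi_k|^2=N$ and the Gaussian tail bound, the truncation costs $O(1/N)$. ∎

Since $f(\mathbf R)=N^{-1}\sum_kf(\hat s_k)\psi_k\psi_k^T$, summing over $k$ gives the window-averaged form of the relation, with no smoothness required of $f$.

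Now let $u_{1l},u_{2l}$ be singular vectors of $Y$ with singular value $y_l$. Lemma A1 below gives $N_1\operatorname{Im}g_1=N_2\operatorname{Im}g_2$. The Gaussian law in (a) therefore makes the pairs
$$\big(\sqrt{N_1}\,\hat u_{1k}^Tu_{1l},\ \sqrt{N_2}\,\hat u_{2k}^Tu_{2l}\big),$$
taken with the common random sign, independent over $l$ given $\hat s_k$. Their variances and covariance are
$$\Phi_1=\frac{\operatorname{Im}\frac{\zeta_2}{\zeta_1\zeta_2-y_l^2}}{\operatorname{Im}g_1},\qquad
\Phi_2=\frac{\operatorname{Im}\frac{\zeta_1}{\zeta_1\zeta_2-y_l^2}}{\operatorname{Im}g_2},\qquad
\Phi_{12}=\frac{\operatorname{Im}\frac{y_l}{\zeta_1\zeta_2-y_l^2}}{\sqrt{\operatorname{Im}g_1\operatorname{Im}g_2}}.\tag{3}$$
The first two are the overlap functions of [1].

### C. Limiting Spectra and the Extensive Spike Model

The bulk condition can be checked on the limiting spectra. The following is proved in Appendix D.

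**Proposition 3.** *Suppose that $N_1/N_2$ has a positive finite limit, that $X,Y$ have bounded norms, and that their singular value distributions converge to laws which are not point masses. Suppose the limiting form of (1) has a solution at $s_0>0$ with all $\operatorname{Im}\zeta_a,\operatorname{Im}\zeta'_a<0$.*

*Then there are $\kappa>0$ and an open interval $I\ni s_0$ such that, for large $N$, Assumption A holds and $I$ carries a continuous family of bulk points. These families converge uniformly to the limiting solution.*

In the extensive spike model, a fixed fraction strictly between $0$ and $1$ of the $n$ signal singular values equal $y>0$, and the rest vanish. For any noise covered by Proposition 3, and in the bulk, the overlaps of the $k$th pair with $o(N/\log^3N)$ prescribed signal modes are thus asymptotically independent and identically distributed given $\hat s_k$. Their law is Gaussian, given by (3) with $y_l=y$.

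## V. Optimal Rotationally Invariant Estimators

The best estimators of $Y$ and $YY^T$ that retain the data singular vectors have coefficients $\hat u_{1k}^TY\hat u_{2k}$ and $\hat u_{1k}^TYY^T\hat u_{1k}$. The formulas of [1] for their local averages hold for each bulk coefficient separately.

**Corollary 4.** *Under Assumption A, with probability at least $1-N^{-p}$, every $k$ with $\hat s_k\in I$ satisfies*
$$\Big|\hat u_{1k}^TY\hat u_{2k}-\frac{\operatorname{Im}(\zeta_1g_1)}{\operatorname{Im}g_1}\Big|+\Big|\hat u_{1k}^TYY^T\hat u_{1k}-\frac{\operatorname{Im}[\zeta_2(\zeta_1g_1-1)]}{\operatorname{Im}g_1}\Big|\le C\sqrt{\frac{\log N}N},$$
*where $\zeta$ and $g$ are evaluated at $\hat s_k$.*

*Proof.* Each coefficient is a quadratic form in $\psi_k$ that is $CN^{-1/2}$-Lipschitz on the ball of radius $2\sqrt N$. Apply (b) to a Lipschitz extension. The Gaussian leaves this ball with exponentially small probability. Its means follow from $\tau_1(\mathbf Y\mathbf G^Y)=\zeta_1g_1-1$ and $\tau_1(\mathbf Y^2\mathbf G^Y)=\zeta_2(\zeta_1g_1-1)$. ∎

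## VI. Discussion

The closest work on Haar-rotated sums consists of the local laws [5,6], the delocalization and least singular value results of Che and Lopatto [7], and the mean overlap calculations [1,2,8]. We know of no earlier distributional theorem for bulk singular vectors in this rectangular model.

For independent entries, Gaussian eigenvector statistics were proved by Bourgade and Yau [9], by Benigni [10] for deformed Wigner matrices, and by Marcinek and Yau [11]. Benigni and Lopatto [12] give quantitative results for generalized Wigner matrices. Concentration of quadratic forms, as in Corollary 4, is known for deformed i.i.d. matrices [15] and sample covariance matrices [16].

Several of our ideas have precedents:

- Exact joint densities of an eigenvalue and its eigenvector are used for ensembles with a Gaussian component by Osman [13] and, through the Kac–Rice formula, by Fyodorov [14].
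- Deutsch [18] used a maximum entropy heuristic for eigenvectors.
- Variational formulas for free convolution outside the spectrum appear in [20].
- Lemma B1 is the Davis–Choi operator Jensen inequality [19] with a remainder.
- Lemma C2 is a spectral averaging bound in the spirit of Wegner [22].
- The final step is the generator form of Stein's method [23]. Its conclusion parallels the theorem of Diaconis and Freedman for the sphere [17].

Our results do not cover spectral edges or outliers. They also exclude signals of rank $o(N)$, for which (1) would force $\zeta'=s+o(1)$. We do not determine the law of $\hat s_k$ itself or the joint law of several pairs, and we do not claim that the rate in (a) is optimal.

## Appendix A: Subordination and Gram Matrices

We may assume throughout that $N$ is large. Fix a bulk point and put $\mathbf A=s-\mathbf Y$. For $\psi,\chi\in\mathbb R^N$ define the $N_a\times2$ matrices
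$$F_a(\psi)=[\psi_a,(\mathbf A\psi)_a],\qquad F'_a(\chi)=[\chi_a,(\mathbf X\chi)_a],$$
with Gram matrices $W_a=F_a^TF_a$ and $W'_a=F_a'^TF'_a$. Then
$$F_a(\psi)=O_aF'_a(\chi)\ \text{ for }a=1,2\quad\Longleftrightarrow\quad \chi=O^T\psi\ \text{ and }\ \mathbf R\psi=s\psi.\tag{A1}$$
Define $\Gamma'$ as in (2) from $\mathbf G^X(\zeta')$. In this appendix, expectations are over $\psi\sim\mathcal N(0,\Gamma)$ and $\chi\sim\mathcal N(0,\Gamma')$.

**Lemma A1.** *There are symmetric $2\times2$ matrices $\Lambda_a,\Lambda'_a$ such that $\Lambda_a,\Lambda'_a,\Gamma,\Gamma'$ have spectra in $[c,C]$, and*
$$\psi^T\Gamma^{-1}\psi=\sum_a\operatorname{Tr}\Lambda_aW_a,\qquad \chi^T\Gamma'^{-1}\chi=\sum_a\operatorname{Tr}\Lambda'_aW'_a,$$
$$\mathbb EW_a=\mathbb EW'_a=N_a(\Lambda_a+\Lambda'_a)^{-1}.$$
*Moreover $N_1\operatorname{Im}g_1=N_2\operatorname{Im}g_2$.*

*Proof.* Put $p=\zeta-s$, $p'=-\zeta'$, $\beta=-\operatorname{Im}\zeta$ and $\beta'=-\operatorname{Im}\zeta'$. The two resolvents are $G=(p+\mathbf A)^{-1}$ and $G'=-(p'+\mathbf X)^{-1}$. The identity $\operatorname{Im}G=G\beta\bar G$ shows that $c\le\operatorname{Im}G\le C$, and likewise for $G'$.

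By (1), the normalizing factor in (2) is the same for $\Gamma$ and $\Gamma'$. It can be absorbed into $\Lambda,\Lambda'$, so we omit it. Inverting $G\beta\bar G$ and its primed version gives the first two identities, with
$$\Lambda=\frac1\beta\begin{pmatrix}|p|^2&\operatorname{Re}p\\\operatorname{Re}p&1\end{pmatrix},\qquad\Lambda'=\frac1{\beta'}\begin{pmatrix}|p'|^2&\operatorname{Re}p'\\\operatorname{Re}p'&1\end{pmatrix}.$$
Here the index $a$ is suppressed. Both matrices are bounded and have determinant one.

Next,
$$G\mathbf A=1-Gp,\qquad \mathbf AG\mathbf A=\mathbf A-p+pGp,$$
$$G'\mathbf X=-1-G'p',\qquad\mathbf XG'\mathbf X=-\mathbf X+p'+p'G'p'.$$
Since $g=1/(p-p')$, taking block traces and imaginary parts gives
$$\frac{\mathbb EW}{N_a}=\frac{\mathbb EW'}{N_a}=\operatorname{Im}\begin{pmatrix}g&-pg\\-pg&pp'g\end{pmatrix}=|g|^2\beta\beta'\operatorname{adj}(\Lambda+\Lambda').$$
Also $\det(\Lambda+\Lambda')=|p-p'|^2/(\beta\beta')$, which proves the third identity.

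Finally, the off-diagonal entries of $W_1'$ and $W_2'$ coincide, while those of $W_1$ and $W_2$ differ by $s(|\psi_1|^2-|\psi_2|^2)$. Taking expectations proves the last claim. ∎

For $x=(\psi,\chi)$, let $q_0=|\psi|^2$, and let $q_1,\dots,q_6$ be the distinct entries of $W_1-W'_1$ and $W_2-W_2'$. Write $q_\alpha=x^TQ_\alpha x$ with $Q_\alpha$ symmetric.

**Lemma A2.** *(i) For all real $2\times2$ matrices $h_1,h_2$ and real $N\times N$ matrices $B,B'$,*
$$\sum_a\mathbb E|F_a(B\psi)-F_a(\psi)h_a|^2+\sum_a\mathbb E|F'_a(B'\chi)-F'_a(\chi)h_a|^2\ge cN\min_{t\in\mathbb R}\sum_a|h_a-t|^2.$$
*(ii) For all $\xi\in\mathbb R^7$, $\ |\sum_\alpha\xi_\alpha Q_\alpha|^2\ge cN|\xi|^2$.*

*Proof.* Regard each entry $h^{ij}=(h^{ij}_1,h_2^{ij})$ as a pair of scalars, and set
$$M_h(\mathbf A)=\mathbf Ah^{11}+\mathbf Ah^{21}\mathbf A-h^{12}-h^{22}\mathbf A.$$
The two columns in the first sum are $(B-h^{11}-h^{21}\mathbf A)\psi$ and $(\mathbf AB-h^{12}-h^{22}\mathbf A)\psi$. Eliminating $B$, and likewise $B'$, bounds the left side of (i) below by $c\,\epsilon^2N$, where
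$$\epsilon^2N=|M_h(\mathbf A)|^2+|M_h(\mathbf X)|^2.$$
The blocks of $M_h(\mathbf X)$ are
$$h_2^{21}XX^T-h_1^{12},\quad h_1^{21}X^TX-h_2^{12},\quad(h_2^{11}-h_1^{22})X,\quad(h_1^{11}-h_2^{22})X^T.$$
By Assumption A, the spectra of $XX^T$ and $X^TX$ have variance at least $c$, and $|X|^2\ge cN$. Hence
$$h_a^{21},\quad h_a^{12},\quad h_2^{11}-h_1^{22},\quad h_1^{11}-h_2^{22}\quad\text{are all }O(\epsilon).\tag{A2}$$
The diagonal blocks of $M_h(\mathbf A)$ are then $s(h_a^{11}-h_a^{22})+O(\epsilon)$. Since $s\ge\kappa$, we get $h_a^{11}-h_a^{22}=O(\epsilon)$, which proves (i).

For (ii), write $\sum\xi_\alpha q_\alpha=\xi_0|\psi|^2+\sum_a\operatorname{Tr}\Xi_a(W_a-W_a')$ with $\Xi_a$ symmetric. Its matrix is
$$(\xi_0+M_h(\mathbf A))\oplus(-M_h(\mathbf X)),\qquad h=\begin{pmatrix}\Xi^{12}&-\Xi^{11}\\\Xi^{22}&-\Xi^{12}\end{pmatrix}.$$
Let its squared Frobenius norm be $\epsilon^2N$. By (A2), the numbers $\Xi_a^{11}$, $\Xi_a^{22}$ and $\Xi_1^{12}+\Xi_2^{12}$ are $O(\epsilon)$. The diagonal blocks of the first summand give $\xi_0+2s\Xi_a^{12}=O(\epsilon)$ for both $a$. Thus $|\xi|=O(\epsilon)$. ∎

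## Appendix B: Comparison with a Gaussian Vector

Fix a bulk point. In this appendix we use whitened coordinates $x=(v,v')$, where $\psi=\Gamma^{1/2}v$ and $\chi=\Gamma'^{1/2}v'$. Put
$$V_a(v)=F_a(\psi)(\Lambda_a+\Lambda_a')^{1/2},\qquad V_a'(v')=F_a'(\chi)(\Lambda_a+\Lambda_a')^{1/2},$$
$$\mathcal Tx=\big(V_a(v)-O_aV'_a(v')\big)_{a=1,2}.$$
Thus $\mathcal T$ is a random linear map on $\mathbb R^{2N}$ with $\|\mathcal T\|\le C$.

We allow $x$ to have $m\in\{1,2\}$ columns. Then $V_a,V_a'$ are the $N_a\times2m$ matrices obtained by juxtaposition. Write $\Sigma_a=V_a^TV_a/N_a$ and $\Sigma_a'=V_a'^TV_a'/N_a$, and let $\gamma$ be the standard Gaussian measure on $\mathbb R^{2N\times m}$. Lemma A1 says that $\Sigma_a,\Sigma_a'$ have mean $1$ under $\gamma$, and that
$$|v|^2=\sum_aN_a\operatorname{Tr}L_a\Sigma_a,\qquad|v'|^2=\sum_aN_a\operatorname{Tr}L'_a\Sigma'_a,\tag{B1}$$
for fixed matrices $L_a,L_a'\ge c$ with $L_a+L_a'=1$.

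### 1. An entropy inequality

For a pair $S=(S_1,S_2)$ of positive definite $2m\times2m$ matrices, set
$$\mathcal C(S)=\{x:\Sigma_a\le S_a,\ \Sigma_a'\le S_a,\ a=1,2\},\qquad\Omega(S)=(2\pi e)^{Nm}\prod_a(\det S_a)^{N_a/2}.$$
Let $\mathcal H$ be the algebra of pairs $(h\otimes1_2,h\otimes1_2)$ with $h\in\mathbb R^{m\times m}$, and let $\varpi$ be the orthogonal projection onto it. This map is a normalized partial trace. It is positive, and $\varpi(SH)=\varpi(S)H$ for $H\in\mathcal H$. With $\sigma_t=(S+t)^{-1}$, define
$$\operatorname{def}(S)=\int_0^\infty t\,|\sigma_t-\varpi(\sigma_t)|^2\,dt.$$

**Lemma B1.** *We have $\operatorname{vol}\mathcal C(S)\le\Omega(S)e^{-cN\operatorname{def}(S)}$. If $S\le C$ and $\varpi(S)\ge c$, then*
$$\operatorname{def}(S)\ge c|S-\varpi(S)|^2,\qquad\operatorname{def}(S)\ge c\log\|S^{-1}\|-C.\tag{B2}$$

*Proof.* The set $\mathcal C(S)$ is a product of two symmetric convex bodies in $\mathbb R^{Nm}$. Let $T,T'$ be the covariances of their uniform laws. Gaussians maximize entropy at given covariance, so
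$$\operatorname{vol}\mathcal C(S)\le(2\pi e)^{Nm}(\det T\det T')^{1/2}.$$
Let $\Theta_a$ be the linear map on symmetric matrices with $\Theta_a(vv^T)=\Sigma_a(v)$ for $v\in\mathbb R^{Nm}$. Then $\Theta_a(1)=1$ and $\Theta_a(T)\le S_a$. By (B1), $\operatorname{Tr}B=\sum_aN_a\operatorname{Tr}L_a\Theta_a(B)$.

Consider the linear function of $v$
$$E_{a,t}=V_a\big((T+t)^{-1}v\big)-V_a(v)\sigma_{t,a}.$$
For $v\sim\mathcal N(0,T+t)$,
$$\frac{\mathbb E\,E_{a,t}^TE_{a,t}}{N_a}=\Theta_a\big((T+t)^{-1}\big)-2\sigma_{t,a}+\sigma_{t,a}(\Theta_a(T)+t)\sigma_{t,a}\le\Theta_a\big((T+t)^{-1}\big)-\sigma_{t,a}.$$
The left side is at least $t$ times its value under $\gamma$. The right side integrates over $t>0$ to $\log S_a-\Theta_a(\log T)$. Take the trace against $N_aL_a$, sum over $a$, and add the primed inequality. This gives
$$\sum_aN_a\log\det S_a-\log\det T-\log\det T'\ge c\int_0^\infty t\sum_a\mathbb E_\gamma\big(|E_{a,t}|^2+|E'_{a,t}|^2\big)\,dt.$$
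The columns of $x$ are independent under $\gamma$. The sum in the integrand therefore splits into $m^2$ expressions of the form in Lemma A2(i), up to bounded invertible factors. In each, $h_a$ is a $2\times2$ block of $\sigma_{t,a}$ conjugated by $(\Lambda_a+\Lambda_a')^{1/2}$. The sum is thus at least $cN|\sigma_t-\varpi(\sigma_t)|^2$, proving the volume bound.

For $1\le t\le2$, the element $\varpi(\sigma_t)^{-1}-t$ of $\mathcal H$ lies within $C|\sigma_t-\varpi(\sigma_t)|$ of $S$. This gives the first bound in (B2).

For $t\le1$, applying $\varpi$ to $(S+t)\sigma_t=1$ and using $\varpi(S)\ge c$ gives $\|\sigma_t\|\le C(1+|\sigma_t-\varpi(\sigma_t)|)$. Since $\|\sigma_t\|\ge1/(2t)$ for $t\ge1/\|S^{-1}\|$, integration gives the second bound. ∎

### 2. The Haar integral

Define $\Delta\ge0$ by $N\Delta^2=\min_O|\mathcal Tx|^2$, and put
$$\mathcal K_\varepsilon(x)=\mathbb E\,e^{-|\mathcal Tx|^2/2\varepsilon},\qquad\mathcal K^*_\varepsilon(x)=e^{-N\Delta^2/2\varepsilon}(\varepsilon/e)^{Nm}\prod_a(\det\Sigma_a\det\Sigma_a')^{-N_a/4}.$$

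**Lemma B2.** *For $|x|^2\le CN$ and $N^{-4}\le\varepsilon\le1/2$,*
$$\mathcal K_\varepsilon\le N^C\mathcal K_\varepsilon^*,\qquad\mathcal K_\varepsilon\le C^N\varepsilon^{Nm}\prod_a\det(\Sigma_a+\varepsilon)^{-N_a/2}.$$
*If $m=1$ and $1/2\le\Sigma_a,\Sigma_a'\le2$, then also $\mathcal K_\varepsilon\ge N^{-C}e^{-CN\varepsilon}\mathcal K^*_\varepsilon$.*

*Proof.* The blocks are independent, so fix $a$. Let $u$ be uniform on a unit sphere of dimension $j\in[N_a-4,N_a-1]$. Monotonicity of surface area for convex bodies gives $\mathbb P(|u-y|\le t)\le t^j$ for every $y$. Hence, for $0<\mu\le N^C$,
$$\mathbb E\,e^{-\mu|u-y|^2/2}\le\int_0^\infty t^j\mu te^{-\mu t^2/2}dt\le N^C(N_a/e\mu)^{N_a/2}.\tag{B3}$$

Let $\mu_1,\dots,\mu_{2m}$ be the leading singular values of $V_a'V_a^T$. Their product is $N_a^{2m}(\det\Sigma_a\det\Sigma_a')^{1/2}$. The excess of $|V_a-O_aV_a'|^2$ over its minimum has the law of $\sum_i\mu_i|U\mathbf e_i-\mathbf e_i|^2$, with $U$ Haar. Exposing the columns of $U$ in turn and using (B3) gives the first bound.

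For the second, multiply $V_a,V_a'$ on the right by an orthogonal matrix that diagonalizes $\Sigma_a$. Then expose the columns of $O_a^TV_a$ in $|O_a^TV_a-V_a'|^2$. An eigenvalue $\sigma$ of $\Sigma_a$ contributes a factor at most $N^C\min(1,\varepsilon/\sigma)^{N_a/2}$.

For the lower bound, put $t_i^2=N_a\varepsilon/\mu_i\le2\varepsilon$. Projecting a spherical cap of chordal radius $t_i$ onto its base shows that its probability is at least
$$N^{-C}t_i^j(1-t_i^2/4)^{j/2}\ge N^{-C}e^{-CN\varepsilon}t_i^{N_a}.$$
Require $|U\mathbf e_1-\mathbf e_1|\le t_1$. By symmetry and Markov's inequality, $U_{21}^2\le C\varepsilon/N$ then holds with conditional probability at least $1/2$. Let $y$ be the normalized projection of $\mathbf e_2$ onto $(U\mathbf e_1)^\perp$, and require $|U\mathbf e_2-y|\le t_2$. Then $|U\mathbf e_2-\mathbf e_2|^2\le t_2^2+2U_{21}^2$. On this event $\sum_i\mu_i|U\mathbf e_i-\mathbf e_i|^2/2\varepsilon\le N_a+C$, which gives the claim. ∎

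### 3. The comparison inequality

Put $\eta_0=\log N/N$. For $\eta\ge\eta_0$, factors $N^C$ can be absorbed into $e^{CN\eta}$. Define
$$D=\det(\eta^2+\mathcal T^T\mathcal T)^{1/2},\qquad\mathcal Q(x)=\eta|x|^2+|\mathcal Tx|^2/\eta,$$
$$\mathcal S_\varepsilon=\{x:N\le x^Tx\le49N,\ |\mathcal Tx|^2\le49N\varepsilon\}.$$

**Lemma B3.** *Let $\eta_0\le\eta\le c$ and $N^{-4}\le\varepsilon\le\eta$. Let $\mathcal A\subset\mathbb R^{2N\times m}$ be a deterministic Borel set invariant under $x\mapsto xh$ for all $h\in GL_m(\mathbb R)$. Then*
$$\mathbb E\,D^m\int_{\mathcal A\cap\mathcal S_\varepsilon}e^{-|\mathcal Tx|^2/2\varepsilon}dx\le(2\pi\varepsilon)^{Nm}e^{CN\eta}\big(\gamma(\mathcal A)^c+e^{-N}\big).$$

*Proof.* **Step 1: decoupling the determinant.** For fixed $x$, the value $\mathcal Tx$ depends only on the restriction of each $O_a$ to a subspace of dimension at most four. Any two conditional laws of $O_a$, given this restriction, differ by left multiplication by at most four reflections. This changes $\mathcal T^T\mathcal T$ by a matrix of bounded rank. By interlacing, $D$ changes by a factor at most $(C/\eta)^C$. Thus, for $j=1,2$,
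$$N^{-C}\,\mathbb ED^j\le\mathbb E[D^j\mid\mathcal Tx]\le N^C\,\mathbb ED^j.\tag{B4}$$

**Step 2: the size of the determinant.** Take $m=1$. Let $\mathcal E$ be the set where $1/2\le\Sigma_a,\Sigma_a'\le2$ and $|\Sigma_a-\Sigma_a'|\le1/N$ for both $a$. We claim that $\gamma(\mathcal E)\ge cN^{-3}$.

Under $\gamma$, the vector $(q_1,\dots,q_6)$ is centered. By Lemma A2(ii), each unit linear combination of these forms has a bounded matrix with at least $cN$ eigenvalues of modulus at least $c$. The characteristic function of $(q_1,\dots,q_6)/\sqrt N$ is therefore bounded in modulus by $(1+c|\xi|^2/N)^{-cN}$. On bounded sets it is within $o(1)$ of that of a centered Gaussian with covariance between $c$ and $C$. Fourier inversion shows that the density is at least $c$ near zero. The conditions $1/2\le\Sigma_a,\Sigma_a'\le2$ fail with probability at most $e^{-cN}$, so the claim follows.

On $\mathcal E$ we have $\Delta\le C\max_a|\Sigma_a^{1/2}-\Sigma_a'^{1/2}|\le C/N$. Also, (B1) and $\log\det\Sigma\le\operatorname{Tr}\Sigma-2$ give
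$$\prod_a(\det\Sigma_a\det\Sigma'_a)^{-N_a/4}\ge c\,e^{N-|x|^2/2}.$$
Lemma B2 now yields $\int\mathbb Ee^{-\mathcal Q/2}dx\ge(2\pi\eta)^Ne^{-CN\eta}$. Since $D\int e^{-\mathcal Q/2}dx=(2\pi\eta)^N$, (B4) gives $\mathbb ED^{j-1}\ge e^{-CN\eta}\,\mathbb ED^j$. Hence
$$\mathbb ED\le e^{CN\eta},\qquad\mathbb ED^2\le e^{CN\eta}.$$

By (B4), it remains to bound $\int\mathcal K_\varepsilon\,dx$ over those $x\in\mathcal A$ with $N\le x^Tx\le49N$ and $\Delta^2\le49\varepsilon$. For these $x$,
$$\Sigma_a,\Sigma_a'\le C,\qquad|\Sigma_a-\Sigma_a'|\le C\Delta,\qquad\Sigma_a'\le2\Sigma_a+C\varepsilon.$$
We will assign to each $x$ a pair $S\le C$, taken from a grid of mesh $N^{-5}$, with $x\in\mathcal C(S)$. There are at most $N^C$ such pairs. Each has $\varpi(S)\ge c$, by $x^Tx\ge N$ and (B1) applied to linear combinations of the columns of $x$.

**Step 3: nearly singular Gram matrices.** Suppose some $\Sigma_a$ has an eigenvalue at most $\delta$. Choose $S$ with $2\Sigma_a+C\varepsilon\le S_a\le2\Sigma_a+2C\varepsilon$. Lemma B2 gives $\mathcal K_\varepsilon\le C^N(2\pi\varepsilon)^{Nm}/\Omega(S)$. By Lemma B1, these $x$ contribute at most
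$$(2\pi\varepsilon)^{Nm}\,C^N(\delta+\varepsilon)^{cN}.$$
The constants do not depend on $\delta$. We fix $\delta$ and the upper bound on $\eta$ so small that this is at most $(2\pi\varepsilon)^{Nm}e^{-N}$.

**Step 4: the remaining Gram matrices.** Now $\Sigma_a,\Sigma_a'\ge\delta/2$. Choose $S$ with $\Sigma_a,\Sigma_a'\le S_a\le\Sigma_a+C(\Delta+1/N)$. Lemma B2 gives
$$\mathcal K_\varepsilon\le N^Ce^{CN\Delta-N\Delta^2/2\varepsilon}\frac{(2\pi\varepsilon)^{Nm}}{\Omega(S)}\le e^{CN\eta}\frac{(2\pi\varepsilon)^{Nm}}{\Omega(S)}.$$
Let $r=\operatorname{vol}(\mathcal A\cap\mathcal C(S))/\Omega(S)$ and $\ell=|S-\varpi(S)|$. Lemma B1 gives $r\le e^{-cN\ell^2}$.

The ratio $r$ is unchanged under the substitution $x\mapsto xh$, with $S_a$ replaced by $(h\otimes1)^TS_a(h\otimes1)$. We may thus arrange that $\varpi(S)=1$, $S\ge c$ and $|S-1|\le C\ell$. On $\mathcal C(S)$, (B1) gives $|x|^2\le\sum_aN_a\operatorname{Tr}S_a$. Therefore
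$$r\le\gamma(\mathcal A)\exp\Big[\sum_a\frac{N_a}2\big(\operatorname{Tr}S_a-2m-\log\det S_a\big)\Big]\le\gamma(\mathcal A)e^{CN\ell^2}.$$
A weighted geometric mean of the two bounds gives $r\le\gamma(\mathcal A)^c$. Summing over the grid completes the proof. ∎

### 4. Approximate singular vectors

We use two standard concentration bounds [21]. A $1$-Lipschitz function of a standard Gaussian vector deviates from its mean by $t$ with probability at most $2e^{-t^2/2}$. For a uniform orthonormal $m$-frame in $\mathbb R^{2N}$, the bound is $Ce^{-cNt^2}$.

**Lemma B4.** *Let $\eta\ge\eta_0$. On $\mathbb R^{2N}$, let $B$ be a deterministic matrix with $\|B\|\le1$, not necessarily symmetric, and let $P'$ be a deterministic orthogonal projection of rank at most $d$. With probability at least $1-N^{-p}$, the following holds for every subspace on which $|\mathcal Ty|\le\eta|y|$. All unit vectors $y,y'$ in the subspace satisfy*
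$$\Big|y^TBy'-\frac{\operatorname{Tr}B}{2N}y^Ty'\Big|\le C\sqrt\eta,\qquad|P'y|\le C\sqrt{d/N+\eta}.$$

*Proof.* We may assume that $\eta$ is below a small constant and that $\operatorname{Tr}B=0$. It suffices to bound $\|y^TBy\|$ and $\|P'y\|$ for orthonormal $m$-frames $y$ in such subspaces, for $m=1,2$.

Given $O$, draw $x\in\mathbb R^{2N\times m}$ with density $(2\pi\eta)^{-Nm}D^me^{-\mathcal Q(x)/2}$. For $1\le\rho\le N^2$, let
$$\mathcal S^\rho=\{\rho N\le x^Tx\le49\rho N,\ |\mathcal Tx|^2\le49N\eta\}.$$
Rescaling by $\sqrt\rho$ and applying Lemma B3 with $\varepsilon=\eta/\rho$ gives
$$\mathbb P(x\in\mathcal A\cap\mathcal S^\rho)\le e^{(C-\rho/2)N\eta}\big(\gamma(\mathcal A)^c+e^{-N}\big).\tag{B5}$$

Let $\theta\le2N/\eta$ be the trace of the conditional covariance of one column. Conditionally, $x^Tx$ has mean $\theta$ times the identity, and its entries have variance at most $2\theta/\eta$. Also $\mathcal Q(x)$ has mean $2Nm$. If $2\rho N\le\theta\le4\rho N$, the inequalities of Chebyshev and Markov put $x$ in $\mathcal S^\rho$ with conditional probability at least $1/2$. Take $\mathcal A$ to be the whole space in (B5) and sum over dyadic $\rho$. For a large constant $K$, this shows that $\theta\le KN$ except with probability $N^{-p-1}$.

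Next let $\mathcal A$ consist of those $x$ of rank $m$ whose column space has an orthonormal basis $y$ with
$$\|y^TBy\|>K'\sqrt\eta\quad\text{or}\quad\|P'y\|>K'\sqrt{d/N+\eta}.$$
For large $K'$, concentration gives $\gamma(\mathcal A)\le Ce^{-cK'^2N\eta}$. Fix $\rho=20K$. Given any constant $K''$, take $K'$ large and $\eta$ small. By (B5) and Markov's inequality, except with probability $N^{-p-1}$,
$$\mathbb P(x\in\mathcal A\cap\mathcal S^\rho\mid O)\le e^{-K''N\eta}.$$

Fix $O$ outside both exceptional events, and let $y$ be any frame as above. Put $r^2=80KN$ and $x_j=x+jry$ for $j=1,2,3$. We have $\mathcal Q(jry)\le CKN\eta$. The Gaussian shift formula and Cauchy–Schwarz give
$$\mathbb P(x_j\in\mathcal A\cap\mathcal S^\rho\mid O)\le e^{-K''N\eta/2+\mathcal Q(jry)/2}\le1/10,$$
once $K''$ is large in terms of $K$.

With conditional probability at least $4/5$, both $|x|\le r/2$ and $\mathcal Q(x)\le40N$. For small $\eta$, all three $x_j$ then lie in $\mathcal S^\rho$. So for some $x$, all three lie in $\mathcal S^\rho\setminus\mathcal A$. The identities
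$$2r^2\,y^TBy=x_1^TBx_1-2x_2^TBx_2+x_3^TBx_3,\qquad rP'y=P'x_2-P'x_1$$
give the required bounds. ∎

### 5. Proof of Theorem 1(b)

The bulk points form a bounded subset of $\mathbb R^9$, on which $\Gamma,\Gamma'$ are Lipschitz in operator norm. Choose an $N^{-4}$-net of this subset with at most $N^C$ points.

At a net point, let $\mathcal A$ be the set of $x$ for which, with one of the two signs,
$$\big|f(\pm\sqrt N\psi/|\psi|)-\mathbb Ef(\Gamma^{1/2}Z)\big|>K\sqrt{\log N}.$$
Gaussian concentration for $f(\psi)$ and $|\psi|$, with $\operatorname{Tr}\Gamma=N$, gives $\gamma(\mathcal A)\le CN^{-cK^2}$.

Suppose (b) fails, with constant $2K$, for some $k$ whose bulk point is within $N^{-4}$ of this net point. Let $y$ be $(\psi_k,O^T\psi_k)$ in whitened coordinates, rescaled to $|y|^2=2N$. By (A1), $|\mathcal Ty|\le CN^{-7/2}$.

Take $m=1$, $\eta=\eta_0$ and $\varepsilon=N^{-4}$. Consider the ellipsoid
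$$\eta^2|z|^2+|\mathcal Tz|^2\le4N\varepsilon.$$
On it, $|z|^2\le4/N$ and $|\mathcal T(y+z)|^2\le|\mathcal Tz|^2+\varepsilon$. In particular $y+z\in\mathcal A\cap\mathcal S_\varepsilon$.

The function $\exp[-(\eta^2|z|^2+|\mathcal Tz|^2)/2\varepsilon]$ has integral $(2\pi\varepsilon)^N/D$. By Markov's inequality, at least half of this comes from the ellipsoid. Lemma B3 therefore bounds the probability of failure at this net point by $N^C(\gamma(\mathcal A)^c+e^{-N})$. Take $K$ large and sum over the net. ∎

## Appendix C: Proof of the Total Variation Bound

We may assume $d\le cN$, since otherwise Theorem 1(a) is trivial. We return to the coordinates $x=(\psi,\chi)$ and put
$$\hat\Gamma=\Gamma\oplus\Gamma',\qquad\hat P=P\oplus0,\qquad\Pi=1-\hat P,\qquad d'=d+\log N.$$

### 1. The good event

Call a matrix on $\mathbb R^{2N}$ *elementary* if it is a linear combination, with bounded coefficients, of products of boundedly many factors taken from the four block projections, $\mathbf Y\oplus\mathbf X$ and $\Pi$. The matrices $Q_\alpha$ and $\hat\Gamma^{-1}$ are elementary.

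Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $\mathbf R$, with orthonormal eigenvectors $w_j$. Thus $\lambda_k=\hat s_k$ for $k\le n$. Put $x_j=(w_j,O^Tw_j)$, and let $\mathcal U(s,\eta)$ be the span of the $x_j$ with $|\lambda_j-s|\le\eta$.

There is a set $\mathcal G$ of rotations, with $\mathbb P(\mathcal G^c)\le N^{-10}$, that has the following property. For every $O$ within distance $1/N$ of $\mathcal G$, every bulk point, every $\eta\ge\eta_0$, every elementary $B$ and all $y,y'\in\mathcal U(s,\eta)$,
$$\Big|y^TBy'-\frac{\operatorname{Tr}B\hat\Gamma}{2N}y^Ty'\Big|\le C\sqrt\eta\,|y||y'|,\qquad|\hat P\hat\Gamma By|\le C\sqrt{d/N+\eta}\,|y|.\tag{C1}$$

To see this, apply Lemma B4 at all net points and dyadic scales, for each of the boundedly many products $B$. Use the matrix $\hat\Gamma^{1/2}B\hat\Gamma^{1/2}$ and the projection onto the row space of $\hat P\hat\Gamma B\hat\Gamma^{1/2}$. In whitened coordinates, $|\mathcal Ty|\le C\eta|y|$ on $\mathcal U(s,\eta)$, and this persists when $O$ and the bulk point move by $O(1/N)$. The case $B=1$, with $\operatorname{Tr}\hat\Gamma=2N$, converts the whitened inner product into $y^Ty'$.

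Let $\mathcal B$ be the event that $\hat s_k\in I$ and $\operatorname{dist}(O,\mathcal G)\le1/N$. On $\mathcal B$, with $s=\hat s_k$ and $x=(\psi_k,O^T\psi_k)$, we obtain
$$x^TBx=\operatorname{Tr}B\hat\Gamma+O(\sqrt{N\log N}),\qquad|\hat P\hat\Gamma Bx|\le C\sqrt{d'}.\tag{C2}$$
Lemmas A1 and A2(ii), together with $d\le cN$, then give
$$W_a=N_a(\Lambda_a+\Lambda_a')^{-1}+O(\sqrt{N\log N}),\qquad H:=(x^TQ_\alpha\Pi Q_\beta x)_{\alpha,\beta=0}^6\ge cN.\tag{C3}$$

### 2. An exact joint law

Call $(s,x)$ *regular* if all $F_a,F_a'$ have rank two and $Q_0x,\dots,Q_6x$ are linearly independent. By (C3), this holds on $\mathcal B$.

Write $\delta(q)\,dx$ for the coarea measure on the regular part of $\{q_0=N,\ q_1=\dots=q_6=0\}$. For $x$ in this set, let $\nu_x$ be the invariant probability measure on the coset $\{O:O_aF_a'=F_a,\ a=1,2\}$. On that coset $\mathbf R\psi=s\psi$. Let $\lambda_j'$ be the eigenvalues of $\mathbf R$ on $\psi^\perp$, and put
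$$J=\prod_j|s-\lambda_j'|,\qquad\iota=1+\#\{j:\lambda_j'>s\},\qquad\Psi=\sum_a\frac{N_a-3}2\log\det W_a.$$

**Lemma C1.** *For each $1\le l\le N$, consider the law of $(s,x,O)=(\lambda_l,\pm\sqrt Nx_l,O)$, restricted to the event that $\lambda_l$ is simple and $(s,x)$ is regular. It equals*
$$c_N\,1_{\{\iota=l\}}\,J\,e^{-\Psi}\,ds\;\delta(q)\,dx\;\nu_x(dO),$$
*where $c_N$ depends only on $N_1,N_2$.*

*Proof.* We evaluate the measure
$$J\,\delta(q_0-N)\prod_a\delta(F_a-O_aF_a')\,ds\,dx\,dO$$
in two ways. Each evaluation exhibits the constraint map as a submersion on the set considered, so the delta functions are defined by the coarea formula.

First fix $O$. Integrating out $\chi=O^T\psi$ leaves the map $(s,\psi)\mapsto((s-\mathbf R)\psi,|\psi|^2)$. Its Jacobian at a simple eigenpair has modulus $2NJ$. The measure therefore gives the same mass $1/(2N)$ to each simple eigenpair and each sign.

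Next fix $(s,x)$. In polar coordinates $F=UW^{1/2}$ on $\mathbb R^{N_a\times2}$, Lebesgue measure is a constant times $(\det W)^{(N_a-3)/2}dW\,dU$. Hence $\delta(F_a-O_aF_a')\,dO_a$ is a constant times $(\det W_a)^{-(N_a-3)/2}\delta(W_a-W_a')$ times the invariant measure on the coset. ∎

### 3. Nearby singular values

**Lemma C2.** *On $\mathcal B$, the eigenvalue $\lambda_k$ is almost surely simple. For $0<t\le\eta_0$,*
$$\mathbb E\,1_{\mathcal B}\,\#\{j\ne k:|\lambda_j-\lambda_k|\le t\}\le CNt.$$

*Proof.* Choose a uniform orthonormal pair $\mathbf e,\mathbf f\in\mathbb R^{N_1}$ orthogonal to the columns of $F_1(w_k)$. Replace $O_1$ by $e^{\theta K}O_1$, where $K=\mathbf e\mathbf f^T-\mathbf f\mathbf e^T$. At $\theta=0$,
$$w_j^T\dot{\mathbf R}w_j=2\det\big([\mathbf e,\mathbf f]^TF_1(w_j)\big).$$
This vanishes for $j=k$.

On $\mathcal B$, for eigenvalues within $\eta_0$ of $\lambda_k$, (C1) gives
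$$F_1(w_i)^TF_1(w_j)=\delta_{ij}\frac{N_1}N(\Lambda_1+\Lambda_1')^{-1}+O(\sqrt{\eta_0}).$$
For $j\neq k$, the columns of $F_1(w_j)$ therefore span area at least $c$ after projection away from $F_1(w_k)$. Consequently
$$\mathbb E_{\mathbf e,\mathbf f}\,|w_j^T\dot{\mathbf R}w_j|\ge c/N\qquad(j\ne k,\ |\lambda_j-\lambda_k|\le\eta_0).\tag{C4}$$

The ordered eigenvalues are Lipschitz in $O$. At almost every $O$ they are differentiable, and equal eigenvalues have equal derivatives. First-order perturbation theory then makes the compression of $\dot{\mathbf R}$ to each eigenspace scalar. By (C4), $\lambda_k$ is almost surely simple on $\mathcal B$.

Now use Lemma C1, and fix $s,x,\mathbf e,\mathbf f$. The rotation preserves $\nu_x$. Along its orbit, $\mathbf R$ changes by a matrix supported on a fixed subspace of dimension at most four, with entries affine in $\cos\theta,\sin\theta$. Thus $\iota$ varies by at most four, and for each $u$ the product $\prod_j(u-\lambda_j'(\theta))$ is a trigonometric polynomial of degree at most four.

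It follows that $\sup_\theta J\le C\int_0^{2\pi}J\,d\theta$. It also follows that almost every level $u$ is attained at most eight times, counted over all analytic eigenvalue branches. The area formula gives
$$\int_0^{2\pi}J\,1_{\{\iota=k\}}\sum_j|\dot\lambda_j'|\,1_{\{|\lambda_j'-s|\le t\}}\,d\theta\le Ct\int_0^{2\pi}J\,1_{\{|\iota-k|\le4\}}\,d\theta.$$
Within a multiple eigenspace, $\sum|\dot\lambda_j'|$ is the trace norm of the compression of $\dot{\mathbf R}$. It therefore dominates $\sum|w_j^T\dot{\mathbf R}w_j|$ in any eigenbasis.

Average over $\mathbf e,\mathbf f$ and integrate against $c_Ne^{-\Psi}ds\,\delta(q)dx\,\nu_x(dO)$. The right side is at most $Ct$, because each index has total mass at most one. Restricting the left side to $\mathcal B$ and using (C4) proves the bound. ∎

### 4. A flow at fixed singular value

Fix $s\in I$. Choose an $N\times d$ matrix $E$, measurably in $s$, whose columns span the range of $P$ and which satisfies $E^T\Gamma E=1$. We must show that $\xi=E^T\psi$ is approximately standard Gaussian.

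Let $\phi:\mathbb R^d\to\mathbb R^d$ be smooth, with $|\phi|\le2$. Where $H$ is invertible, define
$$h=(\Gamma E\phi(\xi),0),\qquad t=H^{-1}(h^TQ_\alpha x)_\alpha,\qquad\dot x=h-\sum_\alpha t_\alpha\Pi Q_\alpha x.$$
This flow preserves all seven $q_\alpha$ identically. Its divergence with respect to $\delta(q)dx$ is therefore its Euclidean divergence.

To lift the flow to $O$, put in each block
$$K=\dot FW^{-1}F^T-FW^{-1}\dot F^T+\tfrac12FW^{-1}(\dot F^TF-F^T\dot F)W^{-1}F^T,$$
and define $K'$ in the same way from $F'$. These matrices are antisymmetric, and $\dot F=KF+\frac12FW^{-1}\dot W$. Set
$$\dot O=KO-OK'.$$
Since $W=W'$ along the flow, this preserves $F=OF'$, and so keeps the eigenvalue $s$ fixed. The flow acts on $O$ by left and right multiplications that depend only on $x$. It therefore carries the measures $\nu_x$ into one another.

We now estimate its effect on $\mathcal B$. By (C2) and (C3), for elementary $B$,
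$$|h|\le C,\qquad|h^TBx|\le C\sqrt{d'},\qquad|t|\le C\sqrt{d'}/N,\qquad|F^T\dot F|+|F'^T\dot F'|\le C\sqrt{d'}.\tag{C5}$$
The vector $h$ is constant in all directions in the range of $\Pi$. Differentiating $t$ in such a direction does not differentiate $\phi$, and we get
$$\operatorname{div}\dot x=\operatorname{div}\phi-\sum_\alpha t_\alpha\operatorname{Tr}\Pi Q_\alpha+O(\sqrt{d'}/N).$$
By (C3), Lemma A1 and $\dot W=\dot W'$,
$$\dot\Psi=\sum_a\frac{N_a-3}2\operatorname{Tr}W_a^{-1}\dot W_a=\dot x^T\hat\Gamma^{-1}x+O\big(\sqrt{d'\log N/N}\big).$$
Here $h^T\hat\Gamma^{-1}x=\phi\cdot\xi$. Also, (C2) gives $x^TQ_\alpha\Pi\hat\Gamma^{-1}x=\operatorname{Tr}\Pi Q_\alpha+O(\sqrt{N\log N})$. The traces cancel, leaving
$$\operatorname{div}\dot x-\dot\Psi=\operatorname{div}\phi-\phi\cdot\xi+O\big(\sqrt{d'\log N/N}\big).\tag{C6}$$

It remains to control $\dot J/J=-\sum_{j\ne k}\dot\lambda_j/(s-\lambda_j)$, where we write
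$$\dot\lambda_j=w_j^T\dot{\mathbf R}w_j=2w_j^TK\mathbf Aw_j-2(O^Tw_j)^TK'\mathbf X\,O^Tw_j.$$
By the formula for $K$ and (C5), this is a sum of boundedly many terms of the forms
$$\frac1N(h^TB_1x_j)(x^TB_2x_j),\qquad\frac{\sqrt{d'}}{N^2}(x^TB_1x_j)(x^TB_2x_j),$$
with $B_1,B_2$ elementary and independent of $j$.

The $x_j$ with $j\neq k$ are mutually orthogonal and orthogonal to $x$. Summing over those with $|\lambda_j-s|\le\eta$, (C1) gives
$$\sum(x^TBx_j)^2\le CN\eta,\qquad\sum(h^TBx_j)^2\le C(d/N+\eta).$$
By Cauchy–Schwarz, in any eigenbasis and for all $\eta\ge\eta_0$,
$$\sum_{j\ne k,\ |\lambda_j-s|\le\eta}|\dot\lambda_j|\le\frac{C\eta}{\sqrt N}\sqrt{1+\frac d{N\eta}}.\tag{C7}$$

Summing over dyadic scales, the eigenvalues farther than $\eta_0$ from $s$ contribute at most $C(\sqrt d+\log N)/\sqrt N$ to $|\dot J/J|$. For the nearer ones, (C7) gives
$$|\dot\lambda_j|\le b:=CN^{-3/2}\sqrt{d'\log N}.$$
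Write $\operatorname{gap}=\min_{j\ne k}|\lambda_j-s|$. Applying Lemma C2 on the dyadic scales between $N^{-2}$ and $\eta_0$ yields
$$\mathbb E\,1_{\mathcal B}1_{\{\operatorname{gap}\ge N^{-2}\}}\,|\dot J/J|\le CbN\log N=C\sqrt{d'\log^3N/N}.\tag{C8}$$

### 5. Integration by parts

Introduce the cutoff
$$\omega=1_{\{s\in I\}}\,1_{\{\iota=k\}}\,\big(1-N\operatorname{dist}(O,\mathcal G)\big)_+\,\min\big\{1,(N^2\operatorname{gap}-1)_+\big\}.$$
For fixed $s$ it is Lipschitz, because $\iota$ changes only where the gap vanishes. By (C3), it has compact support in the regular set on which the flow is defined. Lemma C2 gives
$$\mathbb P(\hat s_k\in I,\ \omega<1)\le C/N.\tag{C9}$$

The distance factor has derivative at most $CN$, and this derivative vanishes almost everywhere on $\mathcal G$. The gap factor has derivative at most $N^2b$, supported on $\{\operatorname{gap}\le2N^{-2}\}$. By Lemma C2 again,
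$$\mathbb E|\dot\omega|\le CN^{-9}+CNb.\tag{C10}$$

For each $s$, integrate by parts along the flow against the density in Lemma C1. Then integrate over $s$, allowing $\phi$ to depend measurably on $s$. This gives
$$\mathbb E\Big[\dot\omega+\omega\big(\operatorname{div}\dot x-\dot\Psi+\dot J/J\big)\Big]=0.$$
With (C6), (C8) and (C10), we conclude that
$$\big|\mathbb E\,\omega\,(\operatorname{div}\phi-\phi\cdot\xi)\big|\le C\sqrt{d'\log^3N/N}.\tag{C11}$$

Finally, let $f(s,\xi)$ be smooth and compactly supported, with values in $[0,1]$. Let $T_u$ be the Ornstein–Uhlenbeck semigroup in $\xi$, and take
$$\phi=\int_0^\infty\nabla T_uf\,du.$$
Mehler's formula gives $|\nabla T_uf|\le e^{-u}(1-e^{-2u})^{-1/2}$, so $|\phi|\le\pi/2$. Moreover,
$$\operatorname{div}\phi-\phi\cdot\xi=\mathbb E_Zf(s,E^T\Gamma^{1/2}Z)-f(s,\xi).$$
Insert this into (C11) and remove the cutoff using (C9). Smooth compactly supported functions determine the total variation norm of a finite signed measure, so the bound extends to Borel $f$. For each $s$, the vectors $\xi$ and $P\psi$ determine one another. This proves Theorem 1(a). ∎

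## Appendix D: Stability of Bulk Points

We prove Proposition 3. Assumption A follows from the hypotheses. The block Stieltjes transforms converge locally uniformly, with their derivatives, when both arguments lie in the lower half-plane. By the implicit function theorem, it suffices to show that the limiting system
$$\zeta'=s+1/g^Y(\zeta)-\zeta,\qquad\zeta=s+1/g^X(\zeta')-\zeta'$$
has invertible Jacobian at the given solution.

Put $w=\zeta_1\zeta_2$. As functions of a signal singular value $y$, define
$$r_{11}=\frac{\zeta_2}{w-y^2}-g_1,\qquad r_{22}=\frac{\zeta_1}{w-y^2}-g_2,\qquad r_{12}=r_{21}=\frac y{w-y^2}.$$
Let $\varrho_a$ be the limiting singular value law of $Y$ in block $a$, including any extra zeros. Set
$$B_{ab}=g_a^{-2}\int r_{ab}^2\,d\varrho_a,\qquad B_{ab}^+=|g_a|^{-2}\int|r_{ab}|^2\,d\varrho_a,$$
and define $B',B'^+$ from the noise. All entries of $B^+$ and $B'^+$ are positive, since neither law is a point mass. With $\beta,\beta'$ as in Lemma A1, the identity $\operatorname{Im}G=G\beta\bar G$ gives
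$$\beta'=B^+\beta,\qquad\beta=B'^+\beta'.$$

A nonzero null vector of the Jacobian satisfies $\xi'=B\xi$ and $\xi=B'\xi'$. Consider the largest of the four ratios $|\xi_a|/\beta_a$ and $|\xi_a'|/\beta_a'$. Positivity forces all four to be equal, and forces equality in every triangle inequality. Hence, for fixed $a$, all nonzero values of $\xi_br_{ab}(y)^2$ have the same argument, as $b$ ranges over $1,2$ and $y$ over the support of the signal law.

Choose two support points $y_1>y_2\ge0$.

- If $y_2>0$, then $r_{12}(y_1)/r_{12}(y_2)$ is real, so $w$ is real.
- If $y_2=0$, note that $r_{aa}(y_1)$ and $r_{aa}(0)$ lie on one line through the origin, and that their difference is $y_1r_{12}(y_1)/\zeta_a$. This gives $\xi_1/(\xi_2\zeta_1^2)>0$ and $\xi_2/(\xi_1\zeta_2^2)>0$. Thus $w^2>0$, and again $w$ is real.

In the same way $\zeta_1'\zeta_2'$ is real. Then $\zeta_1g_1=\int w/(w-y^2)\,d\varrho_1$ is real, and so is $\zeta_1'g_1$. By (1), $s_0g_1=\zeta_1g_1+\zeta_1'g_1-1$ is real. This contradicts $s_0>0$ and $\operatorname{Im}g_1>0$. ∎
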